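# Global exponential tracking of monotone references in the Vertical Gradient Freeze process under a gain condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This contribution studies the collocated feedback of Ecklebe et al. for the one-dimensional two-phase Stefan problem. Their stability proof is unconditional only for a reference equal to the melting temperature. Here the reference may vary in time, provided its gradient is nonnegative and bounded, its curvature is bounded, and the gains satisfy an explicit inequality. For states without supercooling or superheating, the errors in the shifted temperature profile, its gradient and the growth rate obey an exponential input-to-state estimate. It holds for arbitrarily large initial errors, as long as both phases persist and the interface offset stays in the range covered by the reference. The gain inequality cannot be omitted: for any gains, a suitable solid diffusivity and a periodic reference with positive gradient make the loop linearly unstable.

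## 1 Introduction

In the Vertical Gradient Freeze (VGF) process, a semiconductor melt is solidified from the bottom of a crucible upwards. Crystal quality depends on the growth rate and on the temperature gradient at the phase boundary. The position of that boundary matters less, and correcting it may remelt the crystal.

Ecklebe, Woittennek, Winkler, Frank-Rotsch and Dropka [1] (see also [2]) therefore compare the temperature with a reference that is shifted by the current interface error. They feed back this difference at both ends of the crucible. For the reference $T_{\mathrm r}\equiv T_{\mathrm m}$ they obtain uniform global asymptotic stability of the set on which the difference vanishes. For other references their estimate presupposes a bound on the total variation of the interface error, and convergence is supported by simulation.

Related work treats other targets or other models. A Lyapunov-based law for the unshifted error is given in [3], and enthalpy-based tracking for one phase in [4]. For two phases, exponential stability [5] and input-to-state stability [6] are known for set points with uniform melting temperature. The backstepping tracker in [7] uses a linearisation and leaves two-phase stability open.

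The closest recent result is due to Koga and Krstic [8]. They prove exponential decay of the shifted error, and of the position error, under an energy-shaping law. Their setting has one phase, a monotonically moving interface, restricted initial energy and a second-order interface law. They identify the obstacle for the classical Stefan condition: the error equation contains the growth-rate error, a boundary derivative that the $L^2$ and $H^1$ norms do not control.

### 1.1 Objective and structure

The aim is to prove tracking for the unmodified feedback of [1], with two phases and the classical Stefan condition. Theorem 1 does so for bounded, spatially monotone references under a gain inequality. The total variation bound assumed in [1] becomes a consequence. Theorem 2 shows that the estimate is false without the gain inequality.

Sections 2 and 3 introduce the model and the references. Section 4 states the theorems, and Section 5 applies them to the growth process. The proofs are in the appendices.

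## 2 Model of the process

Let $\Omega=[\Gamma_{\mathrm s},\Gamma_{\mathrm l}]$ have length $\ell$. The solid occupies $(\Gamma_{\mathrm s},\gamma(t))$ and the liquid $(\gamma(t),\Gamma_{\mathrm l})$. The index $\circ\in\{\mathrm s,\mathrm l\}$ denotes either phase and is often omitted. Put $\delta_{\mathrm s}=-1$ and $\delta_{\mathrm l}=1$.

Let $k_\circ,\alpha_\circ>0$ be the conductivities and diffusivities, and $\Lambda>0$ the latent heat per volume. With the heat flows $u_\circ$ as inputs, $w=k_\circ(T-T_{\mathrm m})$ satisfies

$$
\begin{gathered}
w_t=\alpha_\circ w_{zz},\qquad w(\gamma,t)=0,\qquad \Lambda\dot\gamma=w_z(\gamma-,t)-w_z(\gamma+,t),\\
\delta_\circ w_z(\Gamma_\circ,t)=u_\circ(t).
\end{gathered}\tag{1}
$$

The model is valid for states with

$$
w\le0\ \text{ in the solid},\qquad w\ge0\ \text{ in the liquid}.\tag{2}
$$

Derivatives are taken in each phase separately, and $\|\cdot\|$ is the $L^2(\Omega)$ norm. We write $x=|z-\gamma(t)|$ and $\alpha_0=\min\{\alpha_{\mathrm s},\alpha_{\mathrm l}\}$.

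## 3 Reference trajectories

Fix a compact interval $B$ of admissible offsets, and let $\Omega_{\mathrm r}=\{z-b:z\in\Omega,\ b\in B\}$. A *reference* $(r,\gamma_{\mathrm r})$ solves the first line of (1) on $\Omega_{\mathrm r}$. The curve $\gamma_{\mathrm r}$ is smooth and interior, and $r$ is smooth up to the boundary in each phase. Flatness-based planning yields such pairs [1].

Write $p=r_z$, $r^b(z,t)=r(z-b,t)$ and $p^b(z,t)=p(z-b,t)$. For gains $\kappa_{\mathrm s},\kappa_{\mathrm l}\ge0$ the hypotheses are:

* **(H1)** $0\le p\le P$ and $|p_z|\le P$ for some $P>0$.
* **(H2)** $\delta_\circ p_z+\kappa_\circ p\ge0$ at every point $(\Gamma_\circ-b,t)$, $b\in B$, that lies in phase $\circ$ of the reference.

The bound $P$ need not be small, and $\dot\gamma_{\mathrm r}$ may change sign. Both hypotheses hold for $r\equiv0$, the case settled in [1]. If (H1) holds and $p\ge p_{\min}>0$, then (H2) holds for all $\kappa_\circ\ge P/p_{\min}$.

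## 4 Collocated feedback

### 4.1 Error and control law

Following [1], let $a=\gamma-\gamma_{\mathrm r}$ and $e=w-r^{a(t)}$. Up to the factors $k_\circ$, this is their shifted temperature error. Their feedback, with an added disturbance $\mu=(\mu_{\mathrm s},\mu_{\mathrm l})$, is

$$
u_\circ=\delta_\circ p^a(\Gamma_\circ,t)-\kappa_\circ e(\Gamma_\circ,t)+\mu_\circ(t).\tag{3}
$$

With $g_\circ(b,t)=(\delta_\circ p+\kappa_\circ r)(\Gamma_\circ-b,t)$, this reads $\delta w_z+\kappa w=g(a,t)+\mu$ at $\Gamma_\circ$. The error satisfies

$$
\begin{gathered}
e_t=\alpha e_{zz}+\dot a\,p^a,\qquad e(\gamma,t)=0,\qquad(\delta e_z+\kappa e)(\Gamma_\circ,t)=\mu_\circ,\\
\Lambda\dot a=e_z(\gamma-,t)-e_z(\gamma+,t).
\end{gathered}\tag{4}
$$

A *solution* on $[0,t^*)$ is a pair $(w,\gamma)$ satisfying (1)–(3) such that:

* it is continuous in time with values in $L^2(\Omega)\times(\Gamma_{\mathrm s},\Gamma_{\mathrm l})$, and $a(t)\in B$;
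* for $t>0$, $\gamma$ is $C^1$ and $w$ is $C^{2,1}$ up to the boundary in each phase.

For the planning domain of [1], $B=[-\ell,\ell]$ and $\gamma_{\mathrm r}\in\Omega$, so $a\in B$ is automatic.

**Proposition 1.** *Let (H1) hold for $t\ge0$ and let $\mu=0$. Every initial state in $L^2(\Omega)\times(\Gamma_{\mathrm s},\Gamma_{\mathrm l})$ with (2) and $a(0)\in\operatorname{int}B$ admits a solution. It can be continued unless $\gamma$ reaches an end of $\Omega$ or $a$ reaches an end of $B$.*

### 4.2 Stability analysis

**Theorem 1.** *Assume (H1) and (H2). There are $C,\lambda>0$, depending only on $\ell,\alpha_{\mathrm s},\alpha_{\mathrm l},\Lambda,\kappa_{\mathrm s},\kappa_{\mathrm l}$ and $P$, such that every solution satisfies, for $0<t<t^*$,*

$$
\|e(t)\|+\min\{1,t\}^{3/4}\big(\|e_z(t)\|_\infty+|\dot a(t)|\big)
\le C\Big(\mathrm e^{-\lambda t}\|e(0)\|+\sup_{(0,t]}|\mu|\Big).\tag{5}
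$$

The constants do not depend on the initial state or on the distance of the interface from the walls.

The proof has two parts. Appendix A bounds $\dot a$ linearly by an earlier $L^2$ error. It uses the favourable sign of a cubic interface term, an effect familiar from energy estimates for Stefan problems (see e.g. [9]), together with De Giorgi–Stampacchia truncation [10].

Appendix B encloses $w$ between two translates of the reference and shows that the enclosure contracts. This adapts the barriers of Fife and McLeod [11] and Chen's squeezing method [12] for travelling fronts. Comparison methods for input-to-state stability appear in [13]. Here (H2) makes the interface-dependent feedback compatible with comparison, and the latent heat replaces a positive lower bound on $p$.

### 4.3 Instability without the gain condition

**Theorem 2.** *Let $\ell,\alpha_{\mathrm l},\Lambda>0$ and $\kappa_{\mathrm s},\kappa_{\mathrm l}\ge0$ be arbitrary, and let $\mu=0$. There are $\alpha_{\mathrm s}>0$, an interval $B$ around $0$ and a time-periodic reference with (H1) and $p>0$ such that:*

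1. *The linearised loop has a solution whose growth-rate error grows exponentially along a sequence of times.*
2. *No constant $C$ gives $\|e(t)\|\le C\|e(0)\|$ for all times and all solutions with $a(0)=0$ and sufficiently small $\|e(0)\|$.*

Proposition 1 and Theorem 2 are proved in Appendices C and D.

## 5 Results for the growth process

Assume (H1) and (H2) unless stated otherwise.

**Final offset and remelting.** For $\mu=0$, integration of (5) gives

$$
\int_t^{t^*}|\dot a|\,\mathrm d\tau\le C'\mathrm e^{-\lambda t}\|e(0)\|,\qquad 0\le t<t^*.
$$

Thus the offset converges and has finite total variation. If $\dot\gamma_{\mathrm r}\ge0$, the total remelted length is at most $C'\|e(0)\|$, whatever the initial offset.

Let $B_0=\{b:|b-a(0)|\le C'\|e(0)\|\}$. If $B_0\subset\operatorname{int}B$ and $\gamma_{\mathrm r}(t)+B_0\subset(\Gamma_{\mathrm s},\Gamma_{\mathrm l})$ for all $t\ge0$, Proposition 1 gives $t^*=\infty$.

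**Estimated interface.** Suppose (3) is evaluated with an estimate $\hat\gamma\in(\Gamma_{\mathrm s},\Gamma_{\mathrm l})$ such that $\hat\gamma-\gamma_{\mathrm r}\in B$. This amounts to

$$
\mu_\circ=g_\circ(\hat\gamma-\gamma_{\mathrm r},t)-g_\circ(a,t),\qquad|\mu_\circ|\le(1+\kappa_\circ)P|\hat\gamma-\gamma|.
$$

Hence (5) bounds the effect of any observer's error. If $t^*=\infty$ and $\hat\gamma-\gamma\to0$, applying (5) from time $t/2$ shows that its left side tends to zero.

**Transitions between steady states.** Lemma 1 below needs only $|p|,|p_z|\le P$. So (5) remains true if the conditions $p\ge0$ and (H2) hold only for $t\ge\vartheta$, with $C$ also depending on $\vartheta$. This covers, for all nonnegative gains, every bounded transition that ends in a steady state with nonnegative gradient.

**Size of the gains.** Where $p>0$, the reference isotherms move with velocity $v_{\mathrm{iso}}=-\alpha p_z/p$. Thus (H2) says $\delta_\circ v_{\mathrm{iso}}\le\alpha_\circ\kappa_\circ$. For the GaAs data and the gains $20\,\mathrm m^{-1}$ of [1], these limits are about 235 mm/h in the solid and 518 mm/h in the liquid. The mean growth rate in the benchmark of [7] is about 4 mm/h.

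## 6 Conclusion and outlook

Under (H1) and (H2), the collocated law tracks the shifted profile, its gradient and the growth rate exponentially, from any initial state satisfying (2). Theorem 2 shows that (H2) cannot be deleted, but not that it is necessary for each individual reference. The example uses a very large solid diffusivity. Sharp decay rates and the design of an observer are not addressed here.

## Appendix A. Smoothing estimate

In Appendices A and B, the constants $c,C>0$ depend only on the quantities listed in Theorem 1.

**Lemma 1.** *Assume $|p|,|p_z|\le P$. If $0\le s<t<t^*$, $t-s\le1$ and $|\mu|\le M$ on $(s,t]$, then*

$$
\|e(t)\|+(t-s)^{3/4}\big(\|e_z(t)\|_\infty+|\dot a(t)|\big)\le C(\|e(s)\|+M).
$$

*Proof.* By continuity we may assume $s>0$. Put $f=e_z+\delta\kappa e$. Solving $e_x+\kappa e=\delta f$ from $x=0$ gives $\kappa|e|\le\|f\|_\infty$, so $\|e_z\|_\infty\le2\|f\|_\infty$. Moreover,

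$$
f_t=\alpha f_{zz}+\dot a(p_z+\delta\kappa p)^a,\qquad|f(\Gamma_\circ,t)|\le M.
$$

Let $f_{\mathrm s},f_{\mathrm l}$ be the traces at $\gamma$. Then $\Lambda\dot a=f_{\mathrm s}-f_{\mathrm l}$. By (2), $w_z(\gamma\pm)\ge0$, so $f_{\mathrm s},f_{\mathrm l}\ge-P$. Differentiating $e(\gamma(t),t)=0$ gives, on both sides of $\gamma$,

$$
\alpha f_z=(\delta\kappa\alpha-\dot\gamma)f-\dot a\,p^a.
$$

**Truncated energy.** For $m\ge M$ let $\varphi=(|f|-m)_+$, $G(f)=\varphi^2/2$ and $Q(f)=fG'(f)-G(f)$. Write $[\,\cdot\,]$ for the solid trace minus the liquid trace. Since $\varphi$ vanishes at the walls,

$$
\frac12\frac{\mathrm d}{\mathrm dt}\|\varphi\|^2+\int\alpha\varphi_z^2
=\dot a\int G'(f)(p_z+\delta\kappa p)^a+\big[G'(f)(\delta\kappa\alpha f-\dot a p^a)\big]-(\dot\gamma_{\mathrm r}+\dot a)[Q(f)].
$$

We have $|\dot\gamma_{\mathrm r}|\le2P/\Lambda$, $|\dot a|\le2\|f\|_\infty/\Lambda$ and $|Q(f)|\le|f|\varphi$. So every term on the right except $-\dot a[Q(f)]$ is at most $C\|f\|_\infty\|\varphi\|_\infty$. For that term, $G''\ge0$ and $f_{\mathrm s},f_{\mathrm l}\ge-P$ give

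$$
-\dot a[Q(f)]=-\frac{[f]}\Lambda\int_{f_{\mathrm l}}^{f_{\mathrm s}}yG''(y)\,\mathrm dy\le\frac P\Lambda[f]\,[G'(f)].
$$

Therefore

$$
\frac12\frac{\mathrm d}{\mathrm dt}\|\varphi\|^2+\alpha_0\|\varphi_z\|^2\le C\|f\|_\infty\|\varphi\|_\infty.\tag{A.1}
$$

Integrating from the walls gives, however thin the phases are,

$$
\|\varphi\|_\infty^2\le2\|\varphi\|\|\varphi_z\|,\qquad\|\varphi\|_\infty\le|\{\varphi>0\}|^{1/2}\|\varphi_z\|.\tag{A.2}
$$

**Growth of the supremum.** Let $[t_1,t_2]\subset[s,t]$. Let $N$ be the maximum of $|f|$ on this time interval and $\Phi(m)$ the space-time measure of $\{|f|>m\}$ there. For $m\ge m_0=\max\{M,\|f(t_1)\|_\infty\}$, (A.1) and (A.2) give

$$
\sup_{[t_1,t_2]}\|\varphi\|^2+\int_{t_1}^{t_2}\|\varphi_z\|^2\le CN^2\Phi(m).
$$

Hence, for $m'>m$,

$$
(m'-m)^6\Phi(m')\le\iint\varphi^6\le4\int\|\varphi\|^4\|\varphi_z\|^2\le CN^6\Phi(m)^3.
$$

Stampacchia's lemma [10, Ch. II, Lemma B.1] states that a nonincreasing $\Phi\ge0$ with this property vanishes at $m_0+d$, where $d^6=2^9CN^6\Phi(m_0)^2$. Thus $N\le m_0+CN(t_2-t_1)^{1/3}$. Absorbing the last term on short intervals and iterating yields

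$$
\|f(t)\|_\infty\le C(\|f(t_1)\|_\infty+M),\qquad s\le t_1\le t.\tag{A.3}
$$

**Regularisation.** Now take $m=M$, so that $\|f\|_\infty\le M+\|\varphi\|_\infty$. By (A.1) and (A.2),

$$
\frac{\mathrm d}{\mathrm dt}\|\varphi\|^2+\alpha_0\|\varphi_z\|^2\le C(\|\varphi\|^2+M^2).
$$

Testing (4) with $e$ and using $\|\varphi\|+|e(\Gamma_\circ)|\le C\|e_z\|$ gives

$$
\frac{\mathrm d}{\mathrm dt}\|e\|^2+2c\|\varphi\|^2\le C\|e\|\|\varphi\|_\infty+C(\|e\|^2+M^2).
$$

Let $\tau\le1$ be the time elapsed since $s$. For every $\eta>0$, (A.2) and Young's inequality give

$$
\|e\|\|\varphi\|_\infty\le\eta(\|\varphi\|^2+\tau\|\varphi_z\|^2)+C_\eta\tau^{-1/2}\|e\|^2.
$$

So $Y=\|e\|^2+c\tau\|\varphi\|^2+M^2$ satisfies $\dot Y+c'\tau\|\varphi_z\|^2\le C\tau^{-1/2}Y$. With $E=\|e(s)\|+M$, Gronwall's lemma gives $Y+\int\tau\|\varphi_z\|^2\le CE^2$.

At some $t_1\in[(s+t)/2,t]$ we therefore have $\|\varphi\|\le CE(t-s)^{-1/2}$ and $\|\varphi_z\|\le CE(t-s)^{-1}$. Now (A.2) and (A.3) finish the proof. ∎

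## Appendix B. Stability analysis

In Lemmas 2 and 3, assume (H1) and (H2). We work on a time interval inside $(0,t^*)$ on which $|\dot\gamma|\le V$ and $|\mu|\le M$. Constants may depend on $V$, which is fixed at the end.

The map $w(z)\mapsto-w(-z)$, applied also to $r$, exchanges the phases and preserves all hypotheses. It therefore suffices to prove upper bounds for $w$.

Put $\theta=(V+1)/\alpha_0$, $c_0=\mathrm e^{-\theta\ell}$, $\nu=c_0/\ell$ and

$$
\psi(x)=\frac{1-\mathrm e^{-\theta x}}\theta,\qquad\mathcal L=\partial_t-\alpha_0\partial_x^2-V\partial_x.
$$

On $[0,\ell]$ we have $c_0x\le\psi\le x$, $\psi'\ge c_0$ and $\mathcal L\psi\ge c_0\ge\nu\psi$. Also $\psi'(0)=1$. Call a smooth $\Psi(x,t)$ a *barrier* if

$$
\Psi\ge0,\qquad\Psi_x\ge M,\qquad\Psi_{xx}\le0,\qquad\mathcal L\Psi\ge0.
$$

### Comparison

**Lemma 2.** *Let $b:[t_0,t_1]\to B$ be $C^1$ and nonincreasing, with $b\le a$. Let $\Psi$ be a barrier on $[0,x_0]\times[t_0,t_1]$, where $0<x_0\le\ell$. In the region $x\le x_0$, suppose that $w\le r^{b(t)}+\Psi$ at $t=t_0$ and at $x=x_0$. Then this inequality holds throughout the region. If also $a(t_1)=b(t_1)$ and $\Psi(0,t_1)=0$, then*

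$$
\Lambda\dot a(t_1)\ge-2\Psi_x(0,t_1).\tag{B.1}
$$

For $x_0=\ell$ the condition at $x=x_0$ is void.

*Proof.* Otherwise $Z=w-r^b-\Psi-\eta\psi$ has a positive maximum for some $\eta>0$. At $x=0$ we have $w=0\le r^b$. So the maximum is attained where $t>t_0$ and $0<x<x_0$.

At this point $w$ and $r^b$ are in the same phase. In the liquid this follows from $b\le a$. In the solid it follows from $r^b<w\le0$.

At an interior point, $Z_t-\alpha Z_{zz}\le\dot b\,p^b-\eta c_0<0$, which is impossible at a maximum.

At a wall, all points $\Gamma_\circ-b'$ with $b\le b'\le a$ lie in phase $\circ$ of the reference. By (H2), $g(a,t)\le g(b,t)$. Hence

$$
\delta Z_z+\kappa Z\le g(a,t)-g(b,t)+M-\Psi_x-\eta c_0<0,
$$

which is impossible at a positive maximum.

Finally, if $a(t_1)=b(t_1)$ and $\Psi(0,t_1)=0$, then $e\le\Psi$ with equality at $x=0$. So $e_x\le\Psi_x$ there in both phases, and (4) gives (B.1). ∎

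### Contraction

An *enclosure* at a given time is a triple $(b_-,b_+,\varepsilon)$ with $b_\pm\in B$, $\varepsilon\ge0$ and

$$
b_-\le a\le b_+,\qquad r^{b_+}-\varepsilon\psi\le w\le r^{b_-}+\varepsilon\psi.
$$

Its *size* is $W=D+4K\varepsilon$, where $D=b_+-b_-$ and $K=2/(\Lambda\nu)$. An enclosure implies $\|e\|_\infty\le PD+\ell\varepsilon$. Fix $\Theta>2$ with

$$
\mathrm e^{-\nu\Theta}\le\tfrac14,\qquad4KPc_0^{-1}\mathrm e^{-\nu(\Theta-2)}\le\tfrac12.
$$

**Lemma 3.** *There are $c\in(0,1)$ and $C$ with the following property. An enclosure of size $W$ at $t_0$ implies $\|e\|_\infty\le C(W+M)$ up to time $t_0+\Theta$. If the time interval contains $t_0+\Theta$, there is an enclosure of size at most $(1-c)W+CM$ at that time.*

*Proof.* Shift time so that $t_0=0$.

**Step 1: confinement.** With $\bar\varepsilon(t)=\varepsilon\mathrm e^{-\nu t}+M/c_0$, the function $\bar\varepsilon\psi$ is a barrier. Let $m(t)=\min\{b_-,\min_{[0,t]}a\}$. Lemma 2 on $[0,t]$, with the constant shift $m(t)$, gives

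$$
w(t)\le r^{m(t)}+\bar\varepsilon(t)\psi.
$$

It also gives $\Lambda\dot a\ge-2\bar\varepsilon$ whenever $a=m$. The Lipschitz function $m$ has $\dot m=0$ where $a>m$, and $\dot m=\dot a$ almost everywhere on $\{a=m\}$. Hence $m(t)\ge b_--K\varepsilon-CM$ for $t\le\Theta$. Together with the symmetric bound, this proves the first claim.

Set $b'_-=m(\Theta)$ and define $b'_+$ symmetrically. Then $(b'_-,b'_+,\bar\varepsilon(t))$ is an enclosure at each $t\in[0,\Theta]$. Its size at $\Theta$ is at most

$$
W-K\varepsilon+CM.\tag{B.2}
$$

A constant $\eta\in(0,1]$ is chosen below. If $\varepsilon+M\ge\eta D$, then $W\le(\eta^{-1}+4K)(\varepsilon+M)$, and (B.2) proves the lemma. So assume $\varepsilon+M<\eta D$.

**Step 2: separation from one translate.** Lemma 1 gives $|e(\cdot,1)|\le C_1Dx$, with $C_1$ independent of $\eta$. By symmetry we may assume $a(1)\ge b'_-+D/2$. Define

$$
\chi(x)=P\Big(\frac{2x}{x_0}-\frac{x^2}{x_0^2}\Big),\qquad\beta=\frac{4P/x_0+3}\Lambda,\qquad\xi(t)=\frac D4\mathrm e^{-\beta(t-1)}.
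$$

Fix $x_0\le\ell$ so small that $P/x_0\ge4C_1$ and $2\alpha_0/x_0^2\ge\beta+2V/x_0$. Choose $\eta=c_0\mathrm e^{-\beta\Theta}/4$, so that $\bar\varepsilon\le\xi$ on $[1,\Theta]$.

On $[0,x_0]$ we have $\mathcal L(\xi\chi)\ge P\xi\,(2\alpha_0/x_0^2-\beta-2V/x_0)\ge0$. So $\Psi=\xi\chi+\bar\varepsilon\psi$ is a barrier.

Let $b(t)=b'_-+\xi(t)$, which lies in $[b'_-,a(1))\subset B$. The inequality $w\le r^b+\Psi$ holds at $t=1$, because $\xi(1)\chi\ge C_1Dx$. It holds at $x=x_0$, because $r^{b'_-}\le r^b+P\xi$.

Suppose $a$ first meets $b$ at a time in $(1,\Theta]$. Then $\dot a\le\dot b$ at that time, whereas (B.1) gives

$$
\Lambda\dot a\ge-(4P/x_0+2)\xi>-\Lambda\beta\xi=\Lambda\dot b.
$$

This is a contradiction. Hence $a\ge b'_-+d$ on $[1,\Theta]$, where $d=\xi(\Theta)$.

**Step 3: the smaller enclosure.** Take the constant shift $b=b'_-+d$. At $t=1$ we have $w\le r^b+Pd+\bar\varepsilon\psi$. Apply Lemma 2 on the whole crucible, successively with the barriers

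$$
Pd\Big(2-t+\frac\psi{c_0}\Big)+\bar\varepsilon\psi\quad(1\le t\le2),\qquad
\Big(\frac{Pd}{c_0}\mathrm e^{-\nu(t-2)}+\bar\varepsilon\Big)\psi\quad(2\le t\le\Theta).
$$

At time $\Theta$ this gives the enclosure

$$
\big(b'_-+d,\ b'_+,\ \bar\varepsilon(\Theta)+Pd\,c_0^{-1}\mathrm e^{-\nu(\Theta-2)}\big).
$$

By (B.2) and the choice of $\Theta$, its size is at most $W+CM-d/2$. Since $d$ is a fixed positive multiple of $D$ and $W\le(1+4K)D$, the lemma follows. ∎

### Proof of Theorem 1

Fix $t$ and let $M=\sup_{(0,t]}|\mu|$. Since $r^a$ vanishes at $\gamma$, both $r^a$ and $g(a,\cdot)$ are bounded by $C$. Testing (1) with $w$ gives

$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|w\|^2+\alpha_0\|w_z\|^2\le C(1+M)\|w_z\|.
$$

With $\|w\|\le\ell\|w_z\|$, this yields a $\lambda_0>0$ such that

$$
\|e(\tau)\|\le\mathrm e^{-\lambda_0\tau}\|e(0)\|+C(1+M),\qquad\tau\le t.\tag{B.3}
$$

Put $t_a=\lambda_0^{-1}\log\max\{1,\|e(0)\|\}$. If $M\ge1$ or $t<t_a$, (B.3) is already the required $L^2$ bound. Otherwise,

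$$
\|e(t_a)\|\le C\mathrm e^{-\lambda_0t_a}\|e(0)\|,\qquad\|e\|\le C\ \text{ on }[t_a,t].
$$

Lemma 1 covers $t\le t_a+1$. For larger $t$, it gives $|\dot\gamma|\le V$ on $[t_a+1,t]$, with $V$ depending only on the listed quantities.

At time $t_a+1$, the triple $(a,a,\|e_z\|_\infty/c_0)$ is an enclosure of size at most $C(\|e(t_a)\|+M)$. Iterating Lemma 3 gives

$$
\|e(t)\|\le C\big(\mathrm e^{-\lambda(t-t_a)}\|e(t_a)\|+M\big)
$$

for some $\lambda\in(0,\lambda_0]$. This proves the $L^2$ part of (5). Lemma 1 with $s=\max\{0,t-1\}$ gives the remaining terms. ∎

## Appendix C. Existence of solutions

We use the following theorem [14]. Let $X_1\subset X_0$ be densely embedded Banach spaces, and let $X_q=(X_0,X_1)_{1-1/q,q}$. Suppose $\mathcal A:X_q\to\mathcal L(X_1,X_0)$ and $\mathcal F:X_q\to X_0$ are Lipschitz near $U_0$, and $\mathcal A(U_0)$ has maximal $L^q$ regularity. Then $\dot U+\mathcal A(U)U=\mathcal F(U)$, $U(0)=U_0$, has a local solution in $W^{1,q}(X_0)\cap L^q(X_1)$.

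Put $d_\circ=|\Gamma_\circ-\gamma|$, $y=x/d_\circ$ and $F_\circ(y,t)=\mathrm e^{\kappa_\circ x}e$. For $\mu=0$, system (4) becomes a system on $0<y<1$ with principal parts $\alpha_\circ d_\circ^{-2}\partial_y^2$ and

$$
F_\circ(0)=0,\qquad\partial_yF_\circ(1)=0,\qquad\Lambda\dot a=-\sum_\circ d_\circ^{-1}\partial_yF_\circ(0).
$$

The other terms are polynomials in $F$, $F_y$ and $F_y(0)$, with coefficients smooth in $(y,a,t)$. Take $q=4$, $U=(F_{\mathrm s},F_{\mathrm l},a,t)$ and $X_0=(L^4)^2\times\mathbb R^2$. The function components of $X_4$ embed in $C^1$, so the theorem applies when $e(0)$ is smooth and compactly supported in the open phases.

The embedding of $W_4^{2,1}$ makes $F_y$ Hölder continuous. Schauder estimates [15, Ch. IV] then make the solution classical for $t>0$. Since $\delta g(a,t)\ge0$, the maximum principle preserves (2).

Lemma 1 bounds $e_z$ and $\dot a$ near any finite $t^*$, so $\gamma$ and $a$ have limits there. If both limits are interior, the $L^4$ and Schauder estimates bound $F$ in a Hölder space of order greater than two. The solution then extends past $t^*$.

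For an $L^2$ initial state, approximate by states of the above kind that satisfy (2) and have the same interface. By Lemma 1, $|\dot a|\le Ct^{-3/4}$ uniformly, so the approximations exist on a common interval. The same regularity estimates give a subsequence converging to a classical solution for $t>0$.

The equation shows that the limit attains its initial value weakly. The bound $\|w(t)\|^2\le\|w(0)\|^2+Ct$, obtained as for (B.3), makes the convergence strong. This proves Proposition 1. ∎

## Appendix D. An unstable reference

By scaling, take $\Omega=[-1,1]$ and $\alpha_{\mathrm l}=\Lambda=1$. Once per period, the reference interface will advance rapidly while a short heat pulse enters at the top.

The parameters are chosen in this order: a large amplitude $A$, a small duration $\sigma$, a number $\theta\in[\frac18,\frac14]$, and a large $\alpha_{\mathrm s}$. Unless indicated, constants are independent of all four.

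### Construction

Put $\Delta=1/100$, $z_\sigma=1+\sqrt\sigma$ and $B=[-\sqrt\sigma/2,\sqrt\sigma/2]$. Convolve the sawtooth $\Delta(1-\operatorname{frac}(t-3\sigma/2))$ with a sufficiently narrow Gaussian. This gives an analytic, 1-periodic $\gamma_{\mathrm r}$ with

$$
0\le\gamma_{\mathrm r}\le\Delta,\qquad\dot\gamma_{\mathrm r}\ge-\Delta,\qquad\gamma_{\mathrm r}\le\tfrac\Delta2\ \text{on }[-\tfrac14,\sigma],\qquad\gamma_{\mathrm r}(2\sigma)\ge\tfrac{3\Delta}4.
$$

Let $r_0,r_1$ be the periodic solutions of the heat equation on $\gamma_{\mathrm r}<z<z_\sigma$ that vanish at $\gamma_{\mathrm r}$ and whose gradients satisfy

$$
p_0(z_\sigma,t)=1,\qquad p_1(z_\sigma,t)=\sigma^{-1/2}\sum_{n\in\mathbb Z}\mathrm e^{-(t-n)^2/\sigma^2}.
$$

They exist, are unique and obey comparison, because the period map is an order-preserving strict $L^2$ contraction. Comparison gives

$$
\mathrm e^{-2}(\mathrm e^{z-\gamma_{\mathrm r}}-1)\le r_0\le z,\qquad r_1\ge0.
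$$

The maximum principle for the gradients then gives $p_0\ge\mathrm e^{-2}$ and $p_1\ge0$.

In the liquid set $r=\theta r_0+Ar_1$. The Stefan condition prescribes the solid gradient

$$
q(t)=p(\gamma_{\mathrm r}+,t)+\dot\gamma_{\mathrm r}\ge\mathrm e^{-2}/8-\Delta>0.
$$

This function is analytic, by Angenent's parameter argument [16]. Indeed, after mapping the liquid domain affinely onto $(0,1)$, the periodic problem is an isomorphism of Hölder spaces. Its coefficients and data are holomorphic in a small complex time shift, and hence so is its solution.

The Cauchy–Kovalevskaya theorem gives a periodic analytic solution $R(y,t,\epsilon)$, for small $|y|$ and $|\epsilon|$, of

$$
R_{yy}=R_t-\epsilon\dot\gamma_{\mathrm r}R_y,\qquad R|_{y=0}=0,\qquad R_y|_{y=0}=q.
$$

In the solid set $r=\epsilon^{-1}R(\epsilon(z-\gamma_{\mathrm r}),t,\epsilon)$ with $\epsilon=\alpha_{\mathrm s}^{-1/2}$. For large $\alpha_{\mathrm s}$, this solves the solid heat equation on $[-2,\gamma_{\mathrm r}]$, with $q/2\le p\le2q$. Thus $r$ is a periodic reference with (H1) and $p>0$.

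### Linearisation

Let $e_0\ge0$ be smooth, supported in $(1-\sqrt\sigma,1)$ and of integral one. Start the loop from $a(0)=0$, $e(0)=\iota e_0$, with $\iota>0$.

Proposition 1 and Lemma 1 do not use (H2). They show that the solution exists on any given finite interval for small $\iota$. They also bound $\|e\|/\iota$ and $t^{3/4}(\|e_z\|_\infty+|\dot a|)/\iota$ there, uniformly in $\iota$. By the regularity estimates of Appendix C, a subsequence of $(e/\iota,-\dot a/\iota)$ converges as $\iota\to0$. The limit $(E,v)$ solves the linearised system on the reference phases:

$$
\begin{gathered}
E_t=\alpha E_{zz}-vp,\qquad E(\gamma_{\mathrm r})=0,\qquad(\delta E_z+\kappa E)(\Gamma_\circ)=0,\\
v=E_z(\gamma_{\mathrm r}+)-E_z(\gamma_{\mathrm r}-),\qquad E|_{t=0}=e_0.
\end{gathered}
$$

The initial value is retained because $t^{-3/4}$ is integrable. If assertion 2 of Theorem 2 failed, Lemma 1 would make $v$ bounded on $[1,\infty)$. It therefore suffices to prove assertion 1 for $v$.

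For a measure $m$ placed in one phase at time $\tau$, consider the source-free solution with the above boundary conditions. Let $J_\tau m$ be its flux into the interface, as a function of time, extended by zero before $\tau$. The maximum principle and the mass balance show that $J_\tau$ is positive and that $\|J_\tau m\|_{L^1}\le|m|(\Omega)$. With $j=J_0e_0$, Duhamel's formula gives

$$
v+\int v(\tau)\big(J_\tau p_{\mathrm l}(\tau)+\alpha_{\mathrm s}^{-1}J_\tau p_{\mathrm s}(\tau)\big)\,\mathrm d\tau=j.\tag{D.1}
$$

Here $v=0$ for negative times, and all gradients are restricted to $\Omega$.

### Three heat-flow estimates

Let $\omega(t)=r_1(1,t)$, which is the mass of $p_1(t)$ in $\Omega$.

**(a)** *We have $0\le\omega\le C$, and $\omega\ge c$ on $[\sigma,2\sigma]$. As $\sigma\to0$, $r_1\to0$ uniformly at any fixed positive distance from the points $(1,n)$.*

The function $r_1$ lies between the corresponding solutions on the fixed intervals $(\Delta,z_\sigma)$ and $(0,z_\sigma)$. Their Green functions with pole at $z_\sigma$ are at most $Ct^{-1/2}\exp(-ct-c(z-z_\sigma)^2/t)$. They are at least $ct^{-1/2}$ for $(z-z_\sigma)^2\le t\le c$. Integration against the pulses, each of mass $\sqrt{\pi\sigma}$, gives (a).

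**(b)** *Let $\mathbf d_z$ be the unit mass at $z$. Uniformly in small $\sigma$, we have $\int_0^\eta j\to0$ as $\eta\to0$, and $\|J_\tau\mathbf d_z-J_0\mathbf d_1\|_{L^1}\to0$ as $(z,\tau)\to(1,0)$.*

Compare with the solution on $(\Delta,1)$ that vanishes at $\Delta$. For $z\ge\frac12$ and $|\tau|<\eta$, its loss through $\Delta$ up to time $\eta$ tends to zero with $\eta$. By the mass balance, this loss bounds both the flux into $\gamma_{\mathrm r}$ up to time $\eta$ and the $L^1$ distance of the two solutions at time $\eta$. For fixed $\eta$, the comparison solution at time $\eta$ is $L^1$-continuous in $(z,\tau)$. Applying the contraction $J_\eta$ gives (b).

**(c)** *We have $\int_{1+\sigma}^{1+2\sigma}j\ge c$.*

Compare the source-free solution from $e_0$ with the problem on $(\Delta,1)$ until time $\frac34$, and then with the problem on $(\Delta/2,1)$. At time $1+\sigma$ it has mass at least $c$ in $(\Delta/2,5\Delta/8)$. By comparison with the problem on $(0,1)$, only a fraction $o(1)$ of this mass lies beyond $3\Delta/4$, or has left through $z=1$, a time $\sigma$ later. The rest has entered the interface, because $\gamma_{\mathrm r}(1+2\sigma)\ge3\Delta/4$.

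### Reduction to a recursion

Let $I_n=[n-\frac12,n+\frac12)$. On $L^1(-\frac12,\infty)$ define $Hv=\int v(\tau)J_\tau p_0(\tau)\,\mathrm d\tau$. This operator is causal, and $\|H\|\le\sup r_0(1,\cdot)\le1$. With $U_n=A\int_{I_n}\omega v$, equation (D.1) becomes

$$
(I+\theta H+\mathcal E)v=j-\sum_{n\ge0}U_n\,j(\cdot-n),
$$

where, by periodicity,

$$
\|\mathcal E\|\le A\sup_{\tau\in I_0}\|J_\tau p_1(\tau)-\omega(\tau)j\|_{L^1}+\alpha_{\mathrm s}^{-1}\sup|r(-1,\cdot)|.
$$

By (a), the mass of $p_1$ concentrates at $(1,0)$. Together with (b), this shows that the first supremum tends to zero with $\sigma$. The second term tends to zero as $\alpha_{\mathrm s}\to\infty$ with the other parameters fixed. So $\|\mathcal E\|$ can be made arbitrarily small for any fixed $A$. Then $S=(I+\theta H+\mathcal E)^{-1}$ has norm at most 2.

These operators commute with the unit right shift and preserve vanishing on $I_0\cup\dots\cup I_n$. They therefore also act on locally integrable functions. With $h_m=A\int_{I_m}\omega\,Sj$ we obtain

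$$
U_m=h_m-\sum_{n=0}^mh_{m-n}U_n,\qquad\sum_m|h_m|\le CA.\tag{D.2}
$$

Causality of $H$, together with (a) and (b), gives $\int_{I_0}\omega(I+\theta H)^{-1}j\to0$ as $\sigma\to0$, uniformly in $\theta$. So we can arrange $|h_0|\le\frac12$.

Next, $h_1=AF_\sigma(\theta)+O(A\|\mathcal E\|)$, where

$$
F_\sigma(\theta)=\int_{I_1}\omega(I+\theta H)^{-1}j.
$$

The functions $F_\sigma$ do not depend on $A$ or $\alpha_{\mathrm s}$. They are holomorphic and uniformly bounded on $|\theta|<\frac12$, and $F_\sigma(0)\ge c$ by (a) and (c). By Montel's theorem and the identity theorem, there is $c_*>0$ with $\max_{[1/8,1/4]}|F_\sigma|\ge c_*$ for all small $\sigma$. Choosing $\theta$ at this maximum, we can arrange $|h_1|\ge c_*A/2$.

### Exponential growth

The function $Z(\zeta)=1+\sum h_m\zeta^m$ is holomorphic in the unit disc and satisfies

$$
|Z|\le C_*A,\qquad\tfrac12\le|Z(0)|\le2,\qquad|Z'(0)|\ge c_*A/2.
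$$

If $Z$ had no zero there, $\log(C_*A/|Z|)$ would be nonnegative and harmonic. Its gradient at $0$ would then be at most twice its value, giving $c_*A/2\le4\log(2C_*A)$. We fix $A$ so large that this is false. Thus $Z$ has a zero in the open disc.

By (D.2), $Z(\zeta)\big(1-\sum U_n\zeta^n\big)=1$ as formal power series. Hence $\sum U_n\zeta^n$ has radius of convergence less than one. Since $|U_n|\le CA\int_{I_n}|v|$, it follows that

$$
\limsup_{n\to\infty}\Big(\int_{I_n}|v|\Big)^{1/n}>1.
$$

This proves Theorem 2. ∎
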